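# A short proof of the attainment theorem for the Klee envelope

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a proper lower semicontinuous function with bounded domain on a normed space. Suppose that its Klee envelope is finite at $x$ and that $\operatorname{dom} f-x$ has the NSLUC property. Jourani, Thibault and Zagrodny proved that each point $d$ at which the envelope of $\overline{\mathrm{co}}\,f$ at $x$ is attained is a convex combination of points of $x+\operatorname{span}(d-x)$ at which the envelope of $f$ is attained. A short proof of this theorem is given, by tilting one supporting affine function. It also shows that, for powers $p>1$, the two attainment sets are equal and the domain need not be bounded.

**Mathematics Subject Classification** Primary 49J52 · 46B20; Secondary 52A41 · 41A50

## 1 Introduction

Consider a nonempty bounded subset $S$ of a real normed space $(X,\|\cdot\|)$, with its farthest distance function and its sets of farthest points

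$$\Delta_S(x):=\sup_{y\in S}\|x-y\|,\qquad Q_S(x):=\{y\in S:\|x-y\|=\Delta_S(x)\}.$$

A closed ball containing $S$ also contains $\overline{\mathrm{co}}\,S$, so these two sets have the same farthest distance function. Their farthest points may differ, even for closed $S$, see [8, Example 5].

The same comparison can be made for functions. Given $\lambda>0$ and $p\ge1$, the *Klee envelope* of an extended real-valued function $f$ and its *attainment set* are

$$\kappa_{\lambda,p}f(x):=\sup_{y\in X}\Big(\frac{\|x-y\|^p}{p\lambda}-f(y)\Big),$$

$$Q_{\lambda,p}f(x):=\Big\{y\in X:\frac{\|x-y\|^p}{p\lambda}-f(y)=\kappa_{\lambda,p}f(x)\Big\}.$$

For $\lambda=p=1$ and the indicator function of $S$, these are $\Delta_S(x)$ and $Q_S(x)$.

Jourani, Thibault and Zagrodny [6] introduced norm subdifferential local uniform convexity (NSLUC) in order to obtain the implication

$$d\in Q_{\lambda,p}(\overline{\mathrm{co}}\,f)(x)\ \Longrightarrow\ d\in\mathrm{co}\big(Q_{\lambda,p}f(x)\cap[x+\operatorname{span}(d-x)]\big)\tag{1}$$

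and the inclusions

$$Q_{\lambda,p}f(x)\subset Q_{\lambda,p}(\overline{\mathrm{co}}\,f)(x)\subset\mathrm{co}\,Q_{\lambda,p}f(x).\tag{2}$$

Their main result [6, Theorem 2] gives (1) and (2) when $f$ is proper and lower semicontinuous with bounded domain, the envelope is finite at $x$, and $\operatorname{dom}f-x$ is NSLUC. The proof approximates $(d,\overline{\mathrm{co}}\,f(d))$ by convex combinations of arbitrary length. It then computes limits of weighted sums, sorts the indices by means of four families of sets, shows that two families carry vanishing weight, and extracts diagonal sequences.

Theorem 1 below has the same hypotheses and contains all the conclusions of [6, Theorem 2]. Its proof uses no approximating combinations. We take an affine minorant of $f$ that touches $\overline{\mathrm{co}}\,f$ at $d$, tilt it by $1/n$ and raise it by $1/n^2$. It must then exceed $f$ at some point $y_n$. The resulting inequality (8) shows both that $(y_n)$ clusters at a point of $Q_{\lambda,p}f(x)$ on the required line and that this point lies on a prescribed side of $d$. The only outside fact needed is the existence of norming functionals.

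From [6] we keep the plan of finding a point on each side of $d$, the treatment of the case $d=x$, and two elementary statements (Proposition 1 and Lemma 1), both proved here. Perturbing a supporting functional is a standard device of convex analysis. For sets, Martín and Rao [8, Remark 6] noted that a strongly exposed farthest point of the closed convex hull belongs to the original closed set. Minimizers of $\overline{\mathrm{co}}\,f$ have been described in terms of $f$ in finite dimensions [2], through approximate minimizers [5], and through probability measures when sublevel sets are compact [9, Corollary 1]. None of these results is used. Attainment sets for more general kernels are studied in [3]. We have not had access to the proofs in that paper, so the comparison above is with [6].

The main proof consists of Proposition 1, Lemma 1 and Theorem 1. As complements, Corollary 1 treats unbounded domains, Corollary 2 treats the five settings of [6, Theorem 3], and Sect. 6 gives short proofs of [6, Theorems 4 and 5].

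## 2 Background

In what follows $X$ is a real normed space, not necessarily complete, $X^*$ is its dual, $\lambda>0$ and $p\ge1$. For a unit vector $u$, the set

$$\partial\|\cdot\|(u)=\{u^*\in X^*:\|u^*\|=\langle u^*,u\rangle=1\}$$

is nonempty by the Hahn–Banach theorem.

A function $f:X\to\mathbb R\cup\{+\infty\}$ is *proper* if $\operatorname{dom}f:=\{f<+\infty\}$ is nonempty. Its greatest convex minorant is denoted by $\mathrm{co}\,f$, and its greatest lower semicontinuous convex minorant by $\overline{\mathrm{co}}\,f$. Both are allowed to take the value $-\infty$. By this definition, for every continuous affine function $a$ and every $d\in X$,

$$a(d)>\overline{\mathrm{co}}\,f(d)\ \Longrightarrow\ a(y)>f(y)\ \text{ for some }y\in\operatorname{dom}f.\tag{3}$$

## 3 Klee envelope and convex hulls

Convexification does not change the envelope, as observed in [6, Proposition 7].

**Proposition 1** *For every $f:X\to\mathbb R\cup\{+\infty\}$ one has $\kappa_{\lambda,p}f=\kappa_{\lambda,p}(\mathrm{co}\,f)=\kappa_{\lambda,p}(\overline{\mathrm{co}}\,f)$.*

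*Proof* For real $c$, the inequality $\kappa_{\lambda,p}h(x)\le c$ says that $\frac1{p\lambda}\|x-\cdot\|^p-c$ is a minorant of $h$. This function is continuous and convex, and $f$, $\mathrm{co}\,f$, $\overline{\mathrm{co}}\,f$ have the same continuous convex minorants. □

## 4 Sequences in NSLUC sets

**Definition 1** ([6, Definition 1]) A set $S\subset X$ has the *NSLUC property* if the following holds. Whenever $S'\subset S$ is bounded, $0\notin\operatorname{cl}S'$, $\|u\|=1$, $u^*\in\partial\|\cdot\|(u)$ and

$$\inf_{s\in S'}\|s-\langle u^*,s\rangle u\|>0,\tag{4}$$

there is $\beta>0$ with

$$\|s\|\ge|\langle u^*,s\rangle|+\beta\|s-\langle u^*,s\rangle u\|\quad\text{for all }s\in S'.\tag{5}$$

We use the property only through the next lemma, which is stated for $t>0$ in [6, Remark 4].

**Lemma 1** *Let $S$ have the NSLUC property, let $\|u\|=1$ and $u^*\in\partial\|\cdot\|(u)$. If $y_n\in S$ and both $\|y_n\|$ and $\langle u^*,y_n\rangle$ tend to the same real number $t$, then $y_n\to tu$.*

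*Proof* This is clear for $t=0$. For $t>0$, it suffices to show that $e_n:=\|y_n-\langle u^*,y_n\rangle u\|\to0$. If not, there are $\delta>0$ and a subsequence along which $e_n\ge\delta$ and $\|y_n\|\ge t/2$. Its terms form a bounded set $S'$ satisfying (4), with $0\notin\operatorname{cl}S'$. By (5), $\|y_n\|-|\langle u^*,y_n\rangle|\ge\beta\delta$ along the subsequence, whereas the left side tends to $0$. □

## 5 Attainment sets of a function and of its closed convex hull

**Theorem 1** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, with bounded domain. Let $x\in X$ be such that $\kappa_{\lambda,p}(\mathrm{co}\,f)(x)<+\infty$ and $\operatorname{dom}f-x$ has the NSLUC property. Then (1) and (2) hold. If, in addition, $f$ is constant on its domain or $p>1$, then*

$$Q_{\lambda,p}(\overline{\mathrm{co}}\,f)(x)=Q_{\lambda,p}f(x).$$

*Proof* The three envelopes in Proposition 1 have a common value $c<+\infty$ at $x$, and $c$ is real because $f$ is proper. Replacing $f$ by $\lambda\big(f(x+\cdot)+c\big)$ transforms $\overline{\mathrm{co}}\,f$ in the same way and translates the domain and the attainment sets by $-x$. So we may assume that $x=0$, $\lambda=1$ and $c=0$. With $q:=\frac1p\|\cdot\|^p$ and $g:=\overline{\mathrm{co}}\,f$, we then have

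$$q\le g\le f,\qquad Q_{1,p}f(0)=\{f=q\},\qquad Q_{1,p}g(0)=\{g=q\}.\tag{6}$$

This gives the first inclusion in (2), and the second will follow from (1). Fix $d$ with $g(d)=q(d)$.

*Case 1: $d=0$.* Applying (3) to the constant $1/n$ gives $y_n$ with $q(y_n)\le f(y_n)<1/n$. Thus $y_n\to0$, and lower semicontinuity yields $f(0)\le0=q(0)$. Hence $d\in\{f=q\}$.

*Case 2: $d\ne0$.* Write $d=ru$ with $r>0$ and $\|u\|=1$, choose $u^*\in\partial\|\cdot\|(u)$, and put

$$\ell(y):=\frac{r^p}{p}+r^{p-1}\big(\langle u^*,y\rangle-r\big).$$

Then $\ell(d)=g(d)$. Since the convex function $t\mapsto t^p/p$ on $[0,+\infty[$ lies above its tangent at $r$,

$$q(y)-\ell(y)\ge r^{p-1}\big(\|y\|-\langle u^*,y\rangle\big)\ge0\quad\text{for all }y\in X.\tag{7}$$

Fix a sign $\sigma\in\{-1,+1\}$. The affine function $\ell+\frac\sigma n(u^*-r)+\frac1{n^2}$ exceeds $g$ at $d$. By (3) it exceeds $f$ at some $y_n\in\operatorname{dom}f$. Together with (6) and (7), this gives

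$$0\le r^{p-1}\big(\|y_n\|-\langle u^*,y_n\rangle\big)\le f(y_n)-\ell(y_n)<\frac\sigma n\big(\langle u^*,y_n\rangle-r\big)+\frac1{n^2}.\tag{8}$$

The sequence $(y_n)$ is bounded, so $\langle u^*,y_n\rangle$ tends to a real number $t_\sigma$ along a subsequence. All limits below are taken along it. The last member of (8) is positive. Multiplying it by $n$ and passing to the limit gives

$$\sigma(t_\sigma-r)\ge0.\tag{9}$$

The last member of (8) also tends to $0$. Therefore $\|y_n\|\to t_\sigma$, so that $t_\sigma\ge0$, and $f(y_n)-\ell(y_n)\to0$. By Lemma 1, $y_n\to t_\sigma u$, and lower semicontinuity gives $f(t_\sigma u)\le\ell(t_\sigma u)$. As $\ell\le q\le f$, we obtain

$$f(t_\sigma u)=q(t_\sigma u)=\ell(t_\sigma u).\tag{10}$$

By (9), $t_{-1}\le r\le t_{+1}$. Thus $d=ru$ lies between $t_{-1}u$ and $t_{+1}u$, and by (10) both points belong to $\{f=q\}\cap\operatorname{span}d$. This proves (1).

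If $f$ is constant on its domain, the first equality in (10) gives $t_{-1}^p=t_{+1}^p$, so $t_{-1}=t_{+1}=r$. If $p>1$, the second equality in (10) gives $t_\sigma=r$, because $t^p/p$ meets its tangent only at $r$. In either situation $d\in\{f=q\}$. □

**Corollary 1** *In Theorem 1 the boundedness of $\operatorname{dom}f$ can be omitted if $p>1$. If $p=1$, it can be replaced by the condition $f\ge\alpha\|\cdot\|-\gamma$ for some reals $\alpha>1/\lambda$ and $\gamma$.*

*Proof* That hypothesis was used only to bound $(y_n)$ in Case 2. For the normalized function $f$, (8) gives

$$f(y_n)\le\Big(r^{p-1}+\frac1n\Big)\|y_n\|+r+1.$$

If $p>1$, the left side is at least $\|y_n\|^p/p$. If $p=1$, it is at least $\lambda\alpha\|y_n\|-\gamma'$ for a constant $\gamma'$, and $\lambda\alpha>1$. In both cases $(y_n)$ is bounded. □

For $p=1$ the first inclusion in (2) can be strict [6, Example 1]. The next example shows that $\alpha=1/\lambda$ is not enough in Corollary 1.

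*Example 1* Take $X=\mathbb R$, where every set is NSLUC, and $\lambda=p=1$. Let $f(1)=1$ and $f(y)=|y|+1$ for $y\ne1$. Then $\kappa_{1,1}f(0)=0$ and $Q_{1,1}f(0)=\{1\}$. The chords from $(1,1)$ to $(N,N+1)$, with $N\to+\infty$, show that $\overline{\mathrm{co}}\,f(y)=y$ for $y\ge1$. Hence $Q_{1,1}(\overline{\mathrm{co}}\,f)(0)\supset[1,+\infty[$ and (2) fails.

We turn to the settings of [6, Theorem 3]. The norm is *LUR* if $\|z_n\|\to\|u\|=1$ and $\|z_n+u\|\to2$ imply $z_n\to u$. It is *Kadec–Klee* if $z_n\to z$ weakly and $\|z_n\|\to\|z\|$ imply $z_n\to z$. It is *fully $k$-convex*, $k\ge2$, if $(z_n)$ is Cauchy whenever $\frac1k\|z_{n_1}+\dots+z_{n_k}\|\to1$ as $n_1,\dots,n_k\to\infty$, see [4].

**Corollary 2** *Let $f$ be proper and lower semicontinuous, with bounded domain. The conclusions of Theorem 1 hold at every $x$ with $\kappa_{\lambda,p}f(x)<+\infty$ in each of the following cases:*

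(a) *the norm is LUR;*

(b) *the norm is fully $k$-convex;*

(c) *the norm is strictly convex and Kadec–Klee, and $\operatorname{dom}f$ is relatively weakly sequentially compact;*

(d) *the norm is Kadec–Klee and the dual norm is Gâteaux differentiable on $X^*\setminus\{0\}$;*

(e) *the norm is strictly convex and $\operatorname{dom}f$ is relatively compact.*

*Proof* It suffices to check the conclusion of Lemma 1 for $S=\operatorname{dom}f-x$ and $t>0$. Put $z_n:=y_n/t$, so that $\|z_n\|\to1$ and $\langle u^*,z_n\rangle\to1$. We must show that $z_n\to u$.

In case (a), this follows from $\langle u^*,z_n+u\rangle\le\|z_n+u\|\le\|z_n\|+1$. In case (b), the same two-sided estimate for sums of $k$ terms shows that $z_1,u,z_2,u,\dots$ is a Cauchy sequence.

In cases (c) and (e), every subsequence has a further subsequence converging weakly, respectively in norm, to some $z$. Since $\|z\|\le1=\langle u^*,z\rangle$, strict convexity gives $z=u$. In case (c), the Kadec–Klee property turns this into norm convergence.

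In case (d) we use Šmulyan's classical argument. For $v^*\in X^*$ and $s>0$,

$$\limsup_n\,\langle v^*,z_n\rangle\le\frac{\|u^*+sv^*\|-1}{s}.$$

As $s\downarrow0$ the right side tends to $\langle v^*,u\rangle$, because $u$ is a subgradient of the dual norm at $u^*$, hence its derivative. Applying this to $\pm v^*$ shows that $z_n\to u$ weakly, and the Kadec–Klee property gives norm convergence. □

## 6 The Klee envelope and distance functions

This section is independent of the preceding ones. Here $X\ne\{0\}$. The first result is [6, Theorem 4].

**Theorem 2** *Let $f$ be proper and let $K:=\kappa_{\lambda,1}f$ be finite at some point. For real $m$, put $W:=\{K\ge m\}$. Then*

$$K(x)+\frac1\lambda\operatorname{dist}(x,W)=m$$

*whenever $K(x)\le m$, and in particular on $\operatorname{cl}(X\setminus W)$.*

*Proof* As a supremum of $\frac1\lambda$-Lipschitz functions that is finite at one point, $K$ is finite and $\frac1\lambda$-Lipschitz. Hence $\operatorname{dist}(x,W)\ge\lambda(m-K(x))$.

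Conversely, let $\rho>\lambda(m-K(x))$. Choose $y$ with $\frac1\lambda\|x-y\|-f(y)>m-\frac\rho\lambda$, and a unit vector $v$ with $x-y=\|x-y\|v$. Then

$$K(x+\rho v)\ge\frac{\|x-y\|+\rho}{\lambda}-f(y)>m,$$

so $\operatorname{dist}(x,W)\le\rho$. □

A set is *Chebyshev* if every point of $X$ has exactly one nearest point in it. The link with unique farthest points goes back to Klee [7]. For a closed convex set $S$ in a Hilbert space, the next result is [6, Theorem 5]. An equality-case argument of the same kind appears in [1, Proposition 2.1].

**Theorem 3** *Let $X$ be strictly convex. Let $S\subset X$ have more than one point, and suppose that $Q_S(x)$ is a singleton for every $x\in X$. Put $m:=1+\inf_X\Delta_S$ and $U:=\{\Delta_S<m\}$. Then $U$ is nonempty, bounded, open and convex, $W:=X\setminus U$ is Chebyshev, and $\Delta_S+\operatorname{dist}(\cdot,W)=m$ on $U$.*

*Proof* The function $\Delta_S$ is finite, positive, convex, continuous and coercive. This gives the properties of $U$, and Theorem 2 gives the identity.

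Let $x\in U$, $Q_S(x)=\{s\}$ and $\rho:=m-\Delta_S(x)=\operatorname{dist}(x,W)$. The point $w:=x+\rho(x-s)/\|x-s\|$ satisfies $\|w-s\|=m$, so it is a nearest point to $x$ in $W$. If $w'$ is any nearest point and $Q_S(w')=\{s'\}$, then

$$m\le\|w'-s'\|\le\|w'-x\|+\|x-s'\|\le\rho+\Delta_S(x)=m.$$

Equality in the third inequality gives $s'=s$. Equality in the second and strict convexity show that $w'-x$ is a positive multiple of $x-s$. Hence $w'=w$. □
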